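# Counting Completions over Large Domains: Graph Isomorphism and the Birthday Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counting the completions of an incomplete database that satisfy a conjunctive query is hard even to approximate. The known reductions give each null two or three possible values. We ask how large the domains must be for this hardness to disappear. Fix a constant-free union of Boolean conjunctive queries, let $n$ be the number of distinct nulls and constants in the table, and suppose that every null has at least $n^\gamma$ possible values.

Our main result concerns naive tables whose nulls share one domain, and queries that use a relation of arity at least two. Constant-factor approximation is then NP-hard for $\gamma<2$ and polynomial-time equivalent to graph isomorphism for $\gamma\ge2$. For $1<\gamma<2$, a factor $\exp(2n^{2-\gamma})$ is attainable with an isomorphism oracle, while a factor $\exp(cn^{2-\gamma})$ is NP-hard for some $c>0$.

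We also locate the thresholds when each null has its own domain. The threshold is $\gamma=1$ for Codd tables and $\gamma=2$ for naive tables over two or more unary relations. For naive tables with a relation of higher arity there is none: two nested domains make approximation NP-hard for every $\gamma$.

## 1 Introduction

**Context.** An incomplete database represents unknown values by nulls. Replacing every null by a value from its domain gives a *completion*. Arenas, Barceló and Monet [3] introduced the problem $\#\mathsf{Comp}(q)$ of counting the distinct completions that satisfy a query $q$. For self-join-free Boolean conjunctive queries, they showed that it has no fully polynomial-time randomized approximation scheme (FPRAS) unless NP = RP. When all nulls share one domain, the same holds for every such query with an atom of arity at least two.

These reductions use domains of size two or three. Many unknown values, such as identifiers or timestamps, range over sets much larger than the table. Libkin [11] studied the other extreme, where the table is fixed and the domain size tends to infinity. There, the fraction of completions satisfying a generic query tends to zero or one. Neither result describes the complexity when the table and the domain grow together.

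**Problems studied.** We ask: *how large must the domains be for the number of completions to become approximable?* We restrict the problems of [3] to tables with $n$ distinct nulls and constants in which every domain has at least $n^\gamma$ values. As in [3], a table is *uniform* if all nulls have the same domain. It is a *Codd table* if no null occurs twice, whereas *naive* tables are unrestricted.

**Our thresholds.** Table 1 summarizes the answers. They cover every case in which [3] rules out an FPRAS, since a naive table over a single unary relation is a Codd table.

| Tables | Relations of the query | NP-hard for | Remaining values of $\gamma$ |
|---|---|---|---|
| Uniform naive | some arity $\ge2$ | $\gamma<2$ | equivalent to graph isomorphism |
| Non-uniform Codd | any | $\gamma<1$ | FPRAS |
| Non-uniform naive | two or more, all unary | $\gamma<2$ | randomized approximation scheme, an FPRAS if $\gamma>2$ |
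| Non-uniform naive | some arity $\ge2$ | every $\gamma$ | none |

*Table 1. Constant-factor approximation of the number of completions satisfying a constant-free union of Boolean conjunctive queries, when all domains have at least $n^\gamma$ values.*

The first row is our main result. Its threshold is the birthday bound, at which a random valuation has only a bounded expected number of collisions. Above the threshold, the only obstacle to approximation is the symmetry of the table, although exact counting remains #P-hard. Below it, the few collisions that occur by chance are enough to encode an NP-hard problem.

**Optimal approximation factors.** In the first two rows we also determine how hardness fades as the domains grow. For uniform naive tables with $1<\gamma<2$, the boundary between approximation with an isomorphism oracle and NP-hardness lies at the factor $\exp(\Theta(n^{2-\gamma}))$. For non-uniform Codd tables with $0\le\gamma<1$, the boundary between randomized polynomial time and NP-hardness lies at $\exp(\Theta(n^{1-\gamma}))$.

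**Organization of the article.** Section 2 fixes notation and collects tools. Section 3 treats uniform tables and Section 4 non-uniform ones. Section 5 discusses related work, and Section 6 lists remaining questions.

## 2 Preliminaries

**Incomplete databases.** A *table* $T$ is a finite set of facts over constants and nulls. An incomplete database $D$ consists of a table and, for each null, a nonempty finite domain that is listed explicitly. A *valuation* $\nu$ maps each null into its domain, and the set of facts $\nu(T)$ is a *completion*. We write $\#(D)$ for the number of completions.

Throughout, $k$ is the number of nulls of $T$, $n$ is the number of its nulls and constants together, $d$ is the smallest domain size, and
$$\lambda=2n^2/d.$$
A value is *fresh* if it is not a constant of $T$. The *defect* of a completion is $k$ minus the number of fresh values occurring in it.

**Queries and counting problems.** A *UCQ* is a nonempty union of Boolean conjunctive queries without constants, over relations of positive arity. It is *unary* if all its relations are unary, and *non-unary* otherwise. The query $q$ is fixed, and $w$ denotes the largest number of variable occurrences in one of its disjuncts. Thus a database satisfying $q$ has a witness consisting of facts with at most $w$ positions in total.

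The problem $\#\mathsf{Comp}_\gamma(q)$ takes a database over the relations of $q$ with $d\ge n^\gamma$, and asks for the number of completions satisfying $q$. Here $\gamma\ge0$ is a fixed rational. We write $\#\mathsf{Comp}^u_\gamma(q)$ and $\#\mathsf{Comp}^{Cd}_\gamma(q)$ for the restrictions to uniform tables and to Codd tables. If $n$ is bounded, all valuations can be enumerated in polynomial time, so we always assume that $n$ is large.

Our reductions will count all completions. The following observation transfers them to $q$.

**Observation 2.1.** *Suppose that the relations of $D$ can be assigned to distinct relations of $q$ of at least the same arity. Then one can construct a database with exactly $\#(D)$ completions, all satisfying $q$. The construction increases $n$ by one and preserves the domains and the Codd property.*

*Proof.* Take a new constant $\star$ outside all domains. Pad the facts with $\star$, and add the fact $S(\star,\dots,\star)$ for every relation $S$ of $q$. ∎

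**Approximation.** A *$\rho$-approximation* of $N$ is a number in $[N/\rho,\rho N]$. A *PRAS* returns, with probability at least $3/4$, an estimate with relative error at most $\varepsilon$, in polynomial time for each fixed $\varepsilon$. It is an *FPRAS* if the time is also polynomial in $1/\varepsilon$. Hardness and equivalence refer to polynomial-time Turing reductions.

Two of our algorithms ignore completions of large defect, using the following cutoff.

**Observation 2.2.** *Fix $C>0$, and let $J$ be least with $\sum_{j>J}(C\lambda)^j/j!\le\varepsilon$. Then $J=O(1+\lambda+\log(1/\varepsilon))$. If $d\ge n^\gamma$ for a fixed $\gamma>2$, then $n^J$ is polynomial in $n$ and $1/\varepsilon$.*

*Proof.* The $j$th term is at most $2^{-j}$ once $j\ge2eC\lambda$. In the second case, $C\lambda\le n^{-(\gamma-2)/2}\le1/2$ for large $n$. The tail is then at most $(C\lambda)^J$, so $J=O(1+\log(1/\varepsilon)/\log n)$. ∎

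**Known results.** We write GI for graph isomorphism and use three results.

1. With a GI oracle, one can test isomorphism of relational structures and count their automorphisms in polynomial time [14]. GI is solvable in quasi-polynomial time [4].
2. The independent sets of a matroid with a polynomial-time independence test admit an FPRAS and a polynomial-time almost uniform sampler [2].
3. For some $\eta>0$, it is NP-hard to estimate the independence number of a cubic graph on $K$ vertices within additive error $\eta K$ [1, 7].

In all NP-hardness proofs, $G=(V,E)$ is a cubic graph with a large number $K$ of vertices and independence number $\alpha$. For $Y\subseteq V$, let $\|Y\|$ be the number of edges inside $Y$. Deleting one endpoint of each such edge shows that
$$\alpha=\max_{Y\subseteq V}\bigl(|Y|-\|Y\|\bigr).\tag{1}$$

**Lemma 2.3.** *Let $b\ge e^{5/\eta}$ be a constant. Suppose that from $G$ one can construct in polynomial time a database $D$ with*
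$$Z\,b^{\alpha}e^{-3K}\le\#(D)\le Z\,b^{\alpha}e^{3K},$$
*where $Z>0$ is computable within a factor $2$ in polynomial time. Then $e^K$-approximating $\#(D)$ on these databases is NP-hard.*

*Proof.* Such an approximation determines $\alpha\ln b$ within $5K$, and hence $\alpha$ within $\eta K$. ∎

## 3 The threshold for uniform naive tables

We first relate completions to automorphisms, which gives the algorithms. We then prove hardness on each side of the threshold and combine the results into a dichotomy.

### 3.1 Completions with few collisions

Let $T$ be uniform, and suppose that its domain contains $f$ fresh values. A *merge* replaces one null everywhere, either by another null or by a constant of $T$ that belongs to the domain. A *quotient* of $T$ is the result of a sequence of merges, so it has the same constants as $T$. Isomorphisms and automorphisms of tables map nulls to nulls and fix all constants.

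For a quotient $Q$ with $k_Q$ nulls, let $\mathrm{Inj}(Q)$ be the set of completions obtained by giving its nulls distinct fresh values. Two such valuations give the same completion exactly when they differ by an automorphism. Hence
$$|\mathrm{Inj}(Q)|=\binom f{k_Q}\frac{k_Q!}{|\mathrm{Aut}(Q)|}.\tag{2}$$
Similarly, $\mathrm{Inj}(Q)$ and $\mathrm{Inj}(Q')$ are equal if $Q\cong Q'$ and disjoint otherwise. The completions of $T$ of defect $j$ are the members of the sets $\mathrm{Inj}(Q)$ with $Q$ obtained by $j$ merges.

**Example 3.1.** The table $\{R(\bot_1,\bot_2),R(\bot_2,\bot_1)\}$ has two automorphisms and $\binom d2$ completions of defect zero. Its quotient $\{R(\bot_1,\bot_1)\}$ accounts for the other $d$ completions.

A large automorphism group makes $\mathrm{Inj}(T)$ small. The next lemma shows that it limits the other completions correspondingly.

**Lemma 3.2.** *If $d\ge2n$, then $T$ has at most $|\mathrm{Inj}(T)|\,\lambda^j/j!$ completions of defect $j$.*

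*Proof.* Group the valuations by their multiset of values. If $\nu$ belongs to a group, every member has the form $\nu\circ\pi$ for a permutation $\pi$ of the nulls. The completion $\nu(\pi(T))$ depends only on the table $\pi(T)$. So each group gives at most $k!/|\mathrm{Aut}(T)|$ completions.

Let $c$ be the number of constants of $T$ in the domain. A multiset giving defect $j$ consists of $k-j$ distinct fresh values and $j$ further values, chosen with repetition among those and the $c$ constants. The number of such multisets is at most
$$\binom f{k-j}\binom{k+c-1}{j}\le\binom fk\Bigl(\frac n{d-n}\Bigr)^j\frac{n^j}{j!},$$
because $f-k\ge d-n$. Now apply (2). ∎

**Proposition 3.3.** *Let $q$ be a UCQ, and consider uniform databases with $d\ge2n$. With a GI oracle, the number $N$ of completions satisfying $q$ can be deterministically*

1. *$e^\lambda$-approximated in polynomial time;*
2. *approximated with relative error $\varepsilon$ in time $n^{O(J)}\mathrm{poly}(|D|)$, with $J$ as in Observation 2.2 for $C=1$.*

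*Proof.* Consider the quotients obtained by at most $w$ merges that satisfy $q$ when their nulls are read as ordinary values. Let $\mathcal W$ contain one from each isomorphism class.

We claim that a completion of $T$ satisfies $q$ exactly when it is a completion of some $Q\in\mathcal W$. One direction holds because homomorphisms preserve UCQs. For the other, suppose that $\nu(T)\models q$, and choose facts of $T$ that produce a witness. They contain at most $w$ nulls. Among these nulls, merge those with equal values, and replace those whose value is a constant of $T$ by that constant. The resulting quotient satisfies $q$ and has $\nu(T)$ as a completion.

The sets $\mathrm{Inj}(Q)$ for $Q\in\mathcal W$ are disjoint. Writing $N_0=\sum_{Q\in\mathcal W}|\mathrm{Inj}(Q)|$, Lemma 3.2 gives
$$N_0\le N\le e^\lambda N_0.$$
The oracle lets us compute $\mathcal W$ and evaluate (2), which proves the first claim.

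For the second, list the $n^{O(w+J)}$ quotients obtained from members of $\mathcal W$ by at most $J$ further merges. Keep one per isomorphism class and sum (2) over them. This counts distinct satisfying completions. By Lemma 3.2, it misses at most $N_0\sum_{j>J}\lambda^j/j!\le\varepsilon N$ of them. ∎

### 3.2 Hardness above the threshold

**Proposition 3.4.** *Let $q$ be a non-unary UCQ, let $\gamma\ge0$, and let $\rho>1$ be a constant. Then $\rho$-approximating $\#\mathsf{Comp}^u_\gamma(q)$ is GI-hard, and solving it exactly is #P-hard.*

*Proof.* By Observation 2.1, it suffices to count all completions over one binary relation.

Let $H_1,H_2$ be connected graphs with the same number of vertices, at least two. Isomorphism of such graphs is GI-complete. Let $T_{ij}$ be the disjoint union of $s$ copies of $H_i$ and $s$ copies of $H_j$, with nulls as vertices and a symmetric edge relation. Use a domain of size at least $\max(n^\gamma,2n^2)$, so that $\lambda\le1$.

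By Lemma 3.2, a $\rho$-approximation $N_{ij}$ of the number of completions is an $e\rho$-approximation of $\binom dk k!/|\mathrm{Aut}(T_{ij})|$. Therefore $N_{12}^2/(N_{11}N_{22})$ is an $(e\rho)^4$-approximation of
$$\frac{|\mathrm{Aut}(T_{11})|\,|\mathrm{Aut}(T_{22})|}{|\mathrm{Aut}(T_{12})|^2}=\begin{cases}1&\text{if }H_1\cong H_2,\\[2pt] \binom{2s}s^2&\text{otherwise.}\end{cases}$$
A large constant $s$ separates the two cases.

For exact counting, sum (2) over the isomorphism classes of all quotients. This shows that the number of completions is a polynomial in $f$ of degree at most $k$. Its values at $k+1$ large integers determine it by interpolation. So the unrestricted uniform problem, which is #P-hard [3], reduces to the restricted one. ∎

### 3.3 Hardness below the threshold

The next table contains many stars with coloured leaves, together with *hubs* adjacent to all leaves. If the centre of a star collides with a hub, the completion no longer shows which leaves belonged to that star. Two such stars can then exchange leaves of the same colour without changing the completion. We arrange for this loss in the count to occur between stars representing adjacent vertices of $G$.

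**Proposition 3.5.** *Let $q$ be a non-unary UCQ and let $1\le\gamma<2$. For some $c>0$, it is NP-hard to $\exp(cn^{2-\gamma})$-approximate $\#\mathsf{Comp}^u_\gamma(q)$.*

*Proof.* Fix an integer $r$ with $t:=2^r\ge e^{5/\eta}$. For an integer $m\ge2t^2$ to be chosen later, put
$$d=100r^2Km^2,\qquad h=100r^2tKm.$$
Then $h/d=t/m\le1/4$.

*Construction.* Give each edge of $G$ its own $r$ *colours*, and let $\Sigma_v$ be the set of the $3r$ colours of the edges at $v$. The nulls are:

- $h$ hubs;
- $m$ *centres* for each $v\in V$;
- for each centre of $v$, one *leaf* of each colour in $\Sigma_v$.

There are $L=3rKm$ leaves, with $2m$ of each colour. Call hubs and centres *anchors*. The facts are:

- $R(x,z)$ for each centre $x$ and each of its leaves $z$;
- $R(x,z)$ for each hub $x$ and every leaf $z$;
- $R(c_x,x)$ for each anchor $x$;
- $R(c_\sigma,z)$ for each leaf $z$ of colour $\sigma$.

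The constants $c_x$ and $c_\sigma$ are distinct and lie outside the domain, which has $d$ values. We will prove that
$$\tfrac14\,d^k\,t^\alpha e^{-tK-2K}\ \le\ \#(D)\ \le\ 2\,d^k\,t^\alpha e^{-tK+2K}.\tag{3}$$

A centre is *masked* if it has the same value as some hub. Let $y_v$ be the number of masked centres of $v$, and let $|y|=\sum_vy_v$. Write $h-X$ for the number of distinct hub values. In a uniformly random valuation, given the hub values, the centres are masked independently with probability $p=(h-X)/d$.

*Upper bound.* Fix the values of the anchors. Every fact from a masked centre to a leaf coincides with a fact produced by a hub. Consequently, the leaves of masked centres affect the completion only through their multiset of values in each colour.

For a colour of the edge $uv$, there are $s=y_u+y_v\le2m$ such leaves. The number of multisets is
$$\binom{d+s-1}s\le\frac{d^s}{s!}\,e^{2m^2/d}.$$
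There are $3rK/2$ colours, and $e^{3rKm^2/d}\le2$. So the chosen anchor values give at most
$$2d^L\prod_{uv\in E}\bigl((y_u+y_v)!\bigr)^{-r}$$
completions.

We claim that $\prod_{uv}(y_u+y_v)!\ge2^{|y|-\alpha}$. While some edge has $y_u+y_v\ge2$, subtract one from a positive entry at one of its endpoints. Each step divides the product by at least two. The process ends at the indicator vector of an independent set, so it takes at least $|y|-\alpha$ steps. This proves the claim. Summing over the anchor values now gives
$$\#(D)\le2d^kt^\alpha\,\mathbb E\bigl[t^{-|y|}\bigr].$$

Put $\theta=Km/d\le1$, so that $Kmp=tK-\theta X$. Given the hub values, the expectation of $t^{-|y|}$ is
$$(1-p+p/t)^{Km}\le e^{-tK+K+\theta X}.$$
Each hub repeats an earlier hub value with conditional probability at most $h/d$. Since $e^\theta-1\le2\theta$,
$$\mathbb E[e^{\theta X}]\le(1+2\theta h/d)^h\le e^{2Kt^2/m}\le e^K.$$
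This proves the upper bound in (3).

*Lower bound.* Fix a maximum independent set $I$. We show that many valuations have $y=\mathbf 1_I$ and can be recovered from their completions.

Since $\mathbb E[X]\le h^2/d\le h/4$, with probability at least $1/2$ we have $t/(2m)\le p\le t/m$. Given such hub values, the probability that $y=\mathbf 1_I$ is
$$(mp)^\alpha(1-p)^{Km-\alpha}\ge(t/2)^\alpha e^{-tK-Kt^2/m}\ge t^\alpha e^{-tK-2K},$$
where we used $\ln(1-x)\ge-x-x^2$ for $0\le x\le1/2$.

Condition on the hub values and on the set of masked centres. The unmasked centres are independent and uniform on at least $d/2$ values. Independently of them, the leaves are independent and uniform on $d$ values. Call a leaf $z$ of colour $\sigma$ *ambiguous* if some leaf $z'\ne z$ satisfies one of the following:

- (a) $z'$ has colour $\sigma$ and $\nu(z')=\nu(z)$;
- (b) the centres of $z$ and $z'$ are unmasked and have the same value (they may coincide), and $\nu(z')$ is the value of some leaf of colour $\sigma$.

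Fix $z$. Case (a) has probability at most $2m/d$. In case (b), a leaf $z'$ of colour $\sigma$ has a different centre from $z$, so these leaves contribute at most $2m\cdot2/d$. Among leaves of other colours, the expected number meeting the condition on centres is at most $3r+2L/d\le3r+1$. Each meets the remaining condition with probability at most $2m/d$. The probability that some leaf is ambiguous is therefore at most
$$L(3r+4)\frac{2m}d\le\frac{42r^2Km^2}d<\frac12.$$

Suppose that $y=\mathbf 1_I$ and that no leaf is ambiguous. We recover $\nu$ from $\nu(T)$ as follows.

1. The constants $c_x$ reveal the anchor values, and hence the masked centres.
2. A leaf of colour $\sigma$ with an unmasked centre $x$ has the unique value $a$ for which both $R(\nu(x),a)$ and $R(c_\sigma,a)$ are present. Uniqueness holds because (b) fails.
3. Since $I$ is independent, at most one leaf of colour $\sigma$ remains. Because (a) fails, its value is the one remaining $a$ for which $R(c_\sigma,a)$ is present.

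These valuations thus give distinct completions, which proves the lower bound in (3).

*Choice of $m$.* We have $n=\Theta(Km)$ and $d=\Theta(Km^2)$. Take $m=\lceil CK^{(\gamma-1)/(2-\gamma)}\rceil$ for a large constant $C$. Then $D$ has polynomial size, $d\ge n^\gamma$, and $n^{2-\gamma}=\Theta(K)$. Lemma 2.3 with $b=t$ and Observation 2.1 complete the proof. ∎

### 3.4 The dichotomy

**Theorem 3.6 (dichotomy).** *Let $q$ be a non-unary UCQ and let $\rho>1$ be a constant.*

1. *If $\gamma<2$, then $\rho$-approximating $\#\mathsf{Comp}^u_\gamma(q)$ is NP-hard. If $\gamma\ge2$, it is equivalent to GI.*
2. *If $1<\gamma<2$, then an $\exp(2n^{2-\gamma})$-approximation is computable in polynomial time with a GI oracle, while $\exp(cn^{2-\gamma})$-approximation is NP-hard for some $c>0$.*
3. *If $\gamma>2$, then $\#\mathsf{Comp}^u_\gamma(q)$ has an FPRAS if and only if GI is in BPP.*

*Proof.* The algorithms come from Proposition 3.3 and Observation 2.2, since $\lambda\le2n^{2-\gamma}$. Hardness comes from Propositions 3.4 and 3.5. For $\gamma<1$, note that decreasing $\gamma$ only adds inputs. For the last item, amplify the randomized algorithm for either problem and use it in place of the oracle. ∎

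For quasi-polynomial time, no oracle is needed and the threshold can be located more finely.

**Corollary 3.7.** *Let $q$ be a non-unary UCQ, and consider $2$-approximation on uniform databases with $d\ge n^2/(\log n)^{g(n)}$. If $g$ is bounded, there is a deterministic quasi-polynomial-time algorithm. If $g(n)\to\infty$, there is none, unless every problem in NP can be solved in time $2^{O(N^\delta)}$ on inputs of length $N$, for every $\delta>0$.*

*Proof.* For bounded $g$, the cutoff $J$ is polylogarithmic, so Proposition 3.3 and [4] apply.

Otherwise, use the construction of Proposition 3.5 with $m=2^{\lceil K^\delta\rceil}$. Then $n^2/d=O(K)$ and $\log n=\Theta(K^\delta)$, so the condition on $d$ holds for large $K$. A quasi-polynomial-time algorithm would estimate $\alpha$ within $\eta K$ in time $\exp(K^{O(\delta)})$, and $\delta$ is arbitrary. ∎

## 4 Thresholds for non-uniform tables

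We now let each null have its own domain. We begin with Codd tables, because their algorithm is used again for unary naive tables.

### 4.1 Codd tables

**Proposition 4.1.** *Let $q$ be a UCQ and let $0\le\gamma<1$. For some $c>0$, it is NP-hard to $\exp(cn^{1-\gamma})$-approximate $\#\mathsf{Comp}^{Cd}_\gamma(q)$.*

*Proof.* Fix a large integer $r$. For each vertex of $G$ take $r$ values, called its *copies*. Two copies are adjacent if their vertices are. Build one unary relation containing:

- constants $a_1,\dots,a_m$;
- for each copy $x$, a null with domain $\{x,a_1,\dots,a_m\}$;
- for each pair of adjacent copies, $rm$ *edge nulls*, each with a domain consisting of these two copies and $m$ values private to that null.

Any set $U$ of copies can be the set of copies absent from a completion. Given $U$, each edge null either contributes one of its private values or contributes nothing new. The second option is available exactly when its pair is not contained in $U$. Let $k'$ be the number of edge nulls and $p(U)$ the number of adjacent pairs in $U$. Then
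$$\#(D)=(m+1)^{k'}\sum_U(1+1/m)^{-rm\,p(U)}.$$

The sets of copies of a maximum independent set contribute $2^{r\alpha}$ to the sum. The sets $U$ whose set of underlying vertices is $Y$ contribute at most $2^{r|Y|-r\|Y\|}\le2^{r\alpha}$, by (1). So the sum lies between $2^{r\alpha}$ and $2^K2^{r\alpha}$, and Lemma 2.3 applies.

Finally, $n=\Theta(Km)$. Taking $m=\lceil CK^{\gamma/(1-\gamma)}\rceil$ for a large constant $C$ gives $d>m\ge n^\gamma$ and $n^{1-\gamma}=\Theta(K)$. ∎

**Proposition 4.2.** *Let $q$ be a UCQ or the always-true query. On Codd tables, a $2e^{n/d}$-approximation of the number of satisfying completions is computable in randomized polynomial time. If $d\ge n$, there is an FPRAS, and also a polynomial-time almost uniform sampler whenever a satisfying completion exists.*

*Proof.* Let $T_0$ be the set of facts without nulls. Let $P_1,\dots,P_s$ be the sets of ground instances of the other facts. Then $s\le n$ and $|P_i|\ge d$.

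Call $S\subseteq(\bigcup_iP_i)\setminus T_0$ *independent* if its members can be assigned to distinct indices $i$, each member lying in its $P_i$. The independent sets form a transversal matroid $\mathcal I$ on polynomially many elements. As in the matching test of [3, Section 6.1], $T_0\cup S$ is a completion exactly when $S$ is independent and $T_0\cup S$ meets every $P_i$. Indeed, the assigned facts produce $S$, and every other fact must produce something already present.

Let $\mathcal A_i$ consist of the independent sets $S$ for which $T_0\cup S$ satisfies $q$ and meets $P_1,\dots,P_i$. We want $|\mathcal A_s|$. If $S\in\mathcal A_{i-1}\setminus\mathcal A_i$ and $a\in P_i$, then $S\cup\{a\}\in\mathcal A_i$, because the index $i$ is unused by $S$. The pair $(S,a)$ is determined by $S\cup\{a\}$, whose only element in $P_i$ is $a$. Hence $|\mathcal A_{i-1}|\le(1+1/d)|\mathcal A_i|$, and
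$$e^{-n/d}|\mathcal A_0|\le|\mathcal A_s|\le|\mathcal A_0|.\tag{4}$$

If $\mathcal A_0$ is nonempty, it contains a set $W$ of size at most $w$. For any $S\in\mathcal I$, extend $W$ to a maximal independent subset of $S\cup W$. The result belongs to $\mathcal A_0$ and differs from $S$ in at most $2w$ elements. Thus $|\mathcal A_0|\ge|\mathcal I|/\mathrm{poly}(|D|)$.

By [2], we can approximate $|\mathcal I|$ and sample from $\mathcal I$, so we can approximate $|\mathcal A_0|$. By (4), this proves the first claim. If $d\ge n$, then $\mathcal A_s$ is also empty or an inverse-polynomial fraction of $\mathcal I$, and rejection sampling proves the second. ∎

The two propositions give the following.

**Theorem 4.3 (dichotomy).** *Let $q$ be a UCQ. If $\gamma\ge1$, then $\#\mathsf{Comp}^{Cd}_\gamma(q)$ has an FPRAS. If $0\le\gamma<1$, it has a randomized polynomial-time $2\exp(n^{1-\gamma})$-approximation, while $\exp(cn^{1-\gamma})$-approximation is NP-hard for some $c>0$.*

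### 4.2 Naive tables with a non-unary relation

Here large domains do not help. Even without collisions, a null can break a symmetry by taking a value that is unavailable to the nulls symmetric to it.

**Theorem 4.4.** *Let $q$ be a non-unary UCQ. There is $c>0$ such that, for every $\gamma$, it is NP-hard to $e^{cn}$-approximate $\#\mathsf{Comp}_\gamma(q)$. This holds even with only two distinct domains, one contained in the other.*

*Proof.* Fix a large integer $s$, and let $E_v$ be the set of the three edges at $v$.

- For each edge $a$ and $i\in\mathbb Z_s$, take a null $\bot_{a,i}$ and the facts $R(c_a,\bot_{a,i})$ and $R(\bot_{a,i},\bot_{a,i+1})$.
- For each vertex $v$ and $x\in\mathbb Z_s^{E_v}$, take a null $\bot_{v,x}$, the fact $R(c_v,\bot_{v,x})$, and the facts $R(\bot_{v,x},\bot_{a,x_a})$ for $a\in E_v$.

Then $n=\Theta(K)$. Choose a multiple $d$ of $s$ with $d\ge\max(n^\gamma,4n^2)$, and disjoint sets $A,A'$ of fresh values of sizes $d$ and $d/s$. The nulls $\bot_{v,0}$ have domain $A\cup A'$. All others have domain $A$.

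A completion determines the set $Y$ of vertices $v$ with $\nu(\bot_{v,0})\in A$. It also determines $\nu(\bot_{v,0})$ for each $v\notin Y$. Fix $Y$ and substitute these values, which can be chosen in $(d/s)^{K-|Y|}$ ways. What remains is a uniform table over $A$ with $k'=k-K+|Y|$ nulls.

An automorphism of this table rotates the directed cycle of each edge, and these rotations determine its action on the nulls $\bot_{v,x}$. The substituted constants force the rotation to be trivial on every edge with an endpoint outside $Y$. The other rotations are arbitrary. So there are exactly $s^{\|Y\|}$ automorphisms.

Since $d\ge4n^2$, equation (2) and Lemma 3.2 show that the number of completions of this uniform table is within a factor $2$ of $d^{k'}s^{-\|Y\|}$. Hence $\#(D)$ is within a factor $2$ of
$$d^ks^{-K}\sum_{Y\subseteq V}s^{|Y|-\|Y\|}.$$
By (1), the sum lies between $s^\alpha$ and $2^Ks^\alpha$. Apply Lemma 2.3 with $b=s$. ∎

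### 4.3 Naive tables with unary relations

With two unary relations, a null occurring in both can be confused with a collision between two nulls that each occur in one. We use this to encode a sumset problem.

An instance of that problem has finitely many *rows* and *columns*, viewed as distinct unit vectors. It also has nonempty sets $P_1,\dots,P_s$, each consisting of vectors of the form row plus column. Its *sumset* is $P_1+\dots+P_s$.

**Lemma 4.5.** *For every fixed integer $r\ge1$, one can construct from $G$ in polynomial time an instance and an integer $Z_0$ such that the size of the sumset lies between $Z_0(8/7)^{r\alpha}$ and $e\,2^KZ_0(8/7)^{r\alpha}$.*

*Proof.* Use the colour sets $\Sigma_v$ of Proposition 3.5. Each vertex $v$ has a row $[v,X]$ for every $X\subseteq\Sigma_v$, and $7^r$ further *spare* rows. The columns are $*$ and two columns $\sigma^+,\sigma^-$ for each colour. Put $M=K(8^r-1)$. There are two kinds of sets.

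- For each $v$, a *vertex set* consists of all vectors $i+*$ with $i$ a row of $v$.
- For each of the $M$ rows $[v,X]$ with $X\ne\emptyset$, choose $\sigma\in X$ and take $M$ copies of
$$\bigl\{[v,X]+\sigma^-,\ \ [v,X\setminus\{\sigma\}]+\sigma^+\bigr\}.$$
Let $g_{v,X}$ be the first of these two vectors minus the second.

Every nontrivial linear combination of the $g_{v,X}$ has a nonzero coordinate at some row $[v,X]$ with $X\ne\emptyset$. To see this, take a maximal $X$ with a nonzero coefficient. In particular, these vectors are linearly independent. Let $B_j$ be the set of their combinations with coefficients in $\{0,\dots,j\}$, so that $|B_j|=(j+1)^M$. The sets of the second kind sum to a translate of $B_M$.

*Reduce* a sum of choices from the vertex sets by replacing each $[v,X]$ with
$$[v,\emptyset]+\sum_{\sigma\in X}(\sigma^+-\sigma^-).$$
By telescoping, the original sum equals the reduced sum plus an element of $B_1$. Let $Q$ be the set of reduced sums. They vanish at all rows $[v,X]$ with $X\ne\emptyset$, so they are distinct modulo the span of the $g_{v,X}$. The size of the sumset therefore lies between $|Q||B_M|$ and $|Q||B_{M+1}|\le e|Q||B_M|$.

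A reduced sum records exactly three things: the set $Y$ of vertices using non-spare rows, the spare rows used by the other vertices, and the number of times each colour is used. Since $G$ is cubic,
$$|Q|=\sum_Y7^{r(K-|Y|)}\prod_{uv\in E}\bigl(1+|Y\cap\{u,v\}|\bigr)^r=7^{rK}\sum_Y\Bigl((8/7)^{|Y|}(3/4)^{\|Y\|}\Bigr)^r.$$
As $3/4\le7/8$, equation (1) shows that the largest term of the last sum is $(8/7)^{r\alpha}$. Take $Z_0=7^{rK}|B_M|$. ∎

**Proposition 4.6.** *Let $q$ be a UCQ with at least two relations, and let $\gamma<2$. For some $c>0$, it is NP-hard to $\exp(n^c)$-approximate $\#\mathsf{Comp}_\gamma(q)$.*

*Proof.* Take the instance of Lemma 4.5 for a large constant $r$. Let $N$ be the sum of the number of rows, the number of columns and $\sum_l|P_l|$. For a large integer constant $C\ge3$, put $a=N^C$ and $m=N^2a$.

For each $l$ and each vector $i+j\in P_l$, create a *cell* of $a^2$ new values, said to lie in row $i$ and column $j$. For each row $i$, let $A_i$ be the union of its cells, padded with new values to size $Na^2$. Define $A_j$ likewise for each column $j$. The table has two unary relations $R,S$ and the following nulls:

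- for each row $i$, $m$ nulls with domain $A_i$ that occur only in $R$;
- for each column $j$, $m$ nulls with domain $A_j$ that occur only in $S$;
- for each $l$, one *shared* null that occurs in both, whose domain is the union of the cells of $P_l$.

We have $d\ge a^2$ and $n\le3N^3a$, so $d\ge n^\gamma$ when $C$ is large.

For $z$ in the sumset, let $\mathcal X_z$ be the set of databases in which $R$ consists of $m+z_i$ values from each row set $A_i$, and $S$ consists of $m+z_j$ values from each column set $A_j$. These sets are disjoint for distinct $z$. Define $\mathcal X_{\le z}$ in the same way, with these numbers as upper bounds. Every completion lies in some $\mathcal X_{\le z}$.

Let $u$ be the total number of rows and columns. For $0\le x<N$,
$$\binom{Na^2}{m+x+1}\Big/\binom{Na^2}{m+x}=\frac aN\bigl(1+O(N/a)\bigr),$$
and the ratios of earlier consecutive binomial coefficients are larger. The coordinates of $z$ are at most $N$ and sum to $2s\le2N$. It follows that both $|\mathcal X_z|$ and $|\mathcal X_{\le z}|$ equal $(1+O(N^2/a))Z_1$, where
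$$Z_1=\binom{Na^2}m^u(a/N)^{2s}.$$

A member of $\mathcal X_z$ is a completion if every cell contains a value lying in both $R$ and $S$. Indeed, write $z$ as a sum of choices from the sets $P_l$, and send each shared null to such a value in its chosen cell. Exactly $m$ values remain in each row and each column, and the other nulls supply them.

Now take a uniformly random member of $\mathcal X_z$ and fix a cell. The number of its values in $R$ is hypergeometric, with mean at least $Na$ and variance at most its mean. So it is below $Na/2$ with probability at most $4/(Na)$. Otherwise $S$, which is independent of $R$, misses these values with probability at most $(1-1/(2a))^m\le e^{-N^2/2}$. There are at most $N$ cells, so at least half of the members of $\mathcal X_z$ are completions.

Thus $\#(D)$ is within a factor $3$ of $Z_1$ times the size of the sumset. Lemmas 4.5 and 2.3 apply with $b=(8/7)^r$. Since $n$ is polynomial in $K$, the claim follows. ∎

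For the algorithm we need an analogue of Lemma 3.2 that does not use uniformity.

**Lemma 4.7.** *Let $D$ have $\ell$ relations, all unary, and let $d\ge2n$. Let $q$ be a unary UCQ, or the always-true query with $w=0$. If $\mathcal C_j$ is the set of satisfying completions of defect $j$, then for all $i\ge0$,*
$$|\mathcal C_{w+i}|\le|\mathcal C_w|\,(2^{\ell+1}\lambda)^i/i!.$$

*Proof.* Let $\nu(T)\in\mathcal C_{w+i}$. Protect at most $w$ nulls that produce a witness for $q$, and one null for each of the $k-w-i$ fresh values. Choose $i$ unprotected nulls and give them distinct fresh values not used by $\nu$. There are at least $(d-n)^i$ ways to do so. They give at least $(d-n)^i/i!$ different sets of new values, and hence that many members of $\mathcal C_w$.

To recover $\nu(T)$ from such a member, first specify the set of new values, in at most $n^i/i!$ ways. Then specify the multiset of the $i$ pairs consisting of the old value of a moved null and the set of relations in which that null occurs. The old values still occur in the new completion, so there are at most $\binom{2^\ell n+i-1}i\le(2^{\ell+1}n)^i/i!$ multisets. Double counting gives the bound. ∎

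**Theorem 4.8 (dichotomy).** *Let $q$ be a unary UCQ with at least two relations. If $\gamma<2$, constant-factor approximation of $\#\mathsf{Comp}_\gamma(q)$ is NP-hard. The problem has a PRAS if $\gamma=2$, and an FPRAS if $\gamma>2$.*

*Proof.* Hardness is Proposition 4.6. Suppose that $\gamma\ge2$, so that $\lambda\le2$, and let $N$ be the number of satisfying completions.

The *type* of a null is the set of relations in which it occurs. Form a Codd table $T'$ with a fact $R_\tau(\bot)$ for each null $\bot$ of type $\tau$, and a fact $R_\emptyset(c)$ for each constant $c$ of $T$. Keep the domains, and let $\Omega$ be the set of completions of $T'$. By Proposition 4.2, we can approximate $|\Omega|$ and sample almost uniformly from $\Omega$.

The map $\varphi:\nu(T')\mapsto\nu(T)$ is well defined, is onto the completions of $T$, and preserves defect. It is injective on the set $\Omega_0$ of completions of defect zero. Lemma 4.7, applied to $T'$ and the always-true query, gives $|\Omega|=O(|\Omega_0|)$.

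Suppose that $N>0$. Fix values for at most $w$ nulls that force $q$ to hold. Imposing them on a valuation for $X\in\Omega_0$ gives a satisfying completion that differs from $\varphi(X)$ in boundedly many facts. Hence $N\ge|\Omega|/\mathrm{poly}(|D|)$.

Next, the preimages of a completion of defect $j$ can be listed in time $n^{O(j)}\mathrm{poly}(|D|)$. A preimage is determined by the set of types of the nulls sent to each value. Call a value *exceptional* if it is a constant of $T$ taken by some null, or a fresh value taken by several nulls. There are at most $j$ exceptional values, and the completion determines the set of types at every other value. So we enumerate the exceptional values and their sets of types. For each candidate, we check its image under $\varphi$ and test membership in $\Omega$ by matching.

Take $J$ from Observation 2.2 with $C=2^{\ell+1}$ and error $\varepsilon/2$, where $\ell$ is the number of relations of $q$. Give $X\in\Omega$ the score $1/|\varphi^{-1}(\varphi(X))|$ if $\varphi(X)$ satisfies $q$ and has defect at most $w+J$. Give it score zero otherwise. By Lemma 4.7, the scores sum to a number between $(1-\varepsilon/2)N$ and $N$.

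The scores lie in $[0,1]$, and their mean is zero or at least inverse polynomial. So polynomially many samples estimate their sum to the required accuracy. Each score is computable in time $n^{O(w+J)}\mathrm{poly}(|D|)$, and Observation 2.2 gives the stated running times. ∎

## 5 Related Work

**Counting over incomplete databases.** The problems studied here, and the distinction between uniform and non-uniform domains, come from Arenas, Barceló and Monet [3]. To our knowledge, theirs are the strongest published inapproximability results for counting completions. They rule out an FPRAS using domains of constant size. Our lower bounds give exponential factors and persist for polynomially large domains, up to the thresholds of Table 1. The description of the completions of a Codd table by matchings is also theirs.

Libkin's zero–one law [11] rests on the fact that valuations with distinct fresh values dominate in the limit. Lemma 3.2 makes this quantitative for completions. If $d\ge2n$, all but a fraction $2n^2/d$ of the completions of a uniform table lie in $\mathrm{Inj}(T)$, whatever the symmetries of $T$.

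**Homomorphisms and automorphisms.** Factoring a map into a quotient and an injection is a classical counting device [12]. Work on counting surjective homomorphisms and compactions [9] counts maps onto a fixed target, whereas we count distinct images. Mathon [14] showed that counting automorphisms is equivalent to GI. Beals, Chang, Gasarch and Torán [5] showed that even partial information about this number helps to decide GI, and Proposition 3.4 is in that tradition.

Lubiw [13] proved that restricting the possible images of vertices makes isomorphism problems NP-complete. Theorem 4.4 reflects a similar phenomenon, and its gadget is a simple relative of that of Cai, Fürer and Immerman [6].

**Approximate counting.** Making large independent sets dominate a count is a standard route to inapproximability; see, for example, [8]. The difficulty in Propositions 3.5 and 4.6 is to obtain this effect when any two given nulls are very unlikely to collide. Our randomized algorithms rely on the matroid sampler of Anari, Liu, Oveis Gharan and Vinzant [2]. Weighting a sample by the inverse of its multiplicity follows the approach of Karp, Luby and Madras [10].

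## 6 Final Remarks

The reductions isolate two sources of NP-hardness. Collisions between nulls cause hardness that ends at a polynomial domain size. Symmetries combined with different domains cause hardness at every polynomial size. For uniform tables above the birthday bound, both sources are absent, and what remains is graph isomorphism.

Three questions are not settled here. At exactly $\gamma=2$, our schemes are polynomial for each fixed accuracy, but we do not show that they can be made fully polynomial. For unary naive tables below the threshold, we do not determine the optimal approximation factor. For uniform Codd tables, Theorem 4.3 gives an FPRAS when $d\ge n$, and we make no claim about smaller domains.
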